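# Sampling an Isotropic Field without Losing the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an isotropic field on $\mathbb R^N$ is observed on a whole cube of side $T$, one integrability condition on its bivariate densities gives the kernel density estimator the parametric rate $T^{-N}$. Biau, who proved this, also found a grid step that preserves the rate under further regularity assumptions. We ask whether the integrability condition alone is enough. The answer depends on $N$. For $N\ge4$ it is enough, and the exact asymptotic variance is preserved too. For $N=3$ it is enough once the step is reduced by an arbitrarily small power of $T$. For $N=2$ the rate can be lost on Biau's grid, even under finite-range dependence. For $N=1$ every deterministic design can fail. For every $N\ge2$, however, some fixed design with as many points as the grid works for all such fields.

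*Index Terms* — Kernel density estimation, Isotropic field, Parametric rate, Sampling, Circle method.

*Mathematics Subject Classification*: 62G07, 62M40, 11P55.

## 1 Introduction

A continuous record can carry enough information to estimate a marginal density at the parametric rate. Castellana and Leadbetter [6] discovered this for time series, and Biau [1, Theorem 4.1] extended it to isotropic fields $(Z_{\mathbf x},\mathbf x\in\mathbb R^N)$. Let $g_u$ be the joint density of two values at distance $u$, minus the product of their marginal densities. The only dependence assumption needed is that $u^{N-1}\|g_u\|_\infty$ be integrable.

Results on sampled data assume more. Bosq [5] and Blanke and Pumo [2] in time, and Biau [1, Section 5] and Fazekas and Chuprunov [7] in space, control $g_u$ as a function of $u$ through pointwise majorants or convergence of Riemann sums. Moreover, pairs of grid points are counted in [1, Lemma 5.1] for the supremum norm. For $N\ge3$ that choice cannot be kept, because every continuous positive definite function of this norm is constant (Misiewicz [11]). With the Euclidean norm, the count involves sums of $N$ squares.

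This suggests a question that does not seem to have been asked: *does the hypothesis giving the parametric rate for a continuous record also give it on the grid?* An integral bound does not control the values of a function at a discrete set of distances. On the line, even Poisson's formula can fail for a function that is integrable together with its Fourier transform (Katznelson [8]). We show that isotropy removes this obstacle when the dimension is large enough.

The closest work we know belongs to harmonic analysis. Following Kolountzakis and Wolff [9], Kovrijkine [10] bounded the $L^2$ norm of the periodizations of a function $\phi$ over rotated integer lattices by a multiple of $\|\phi\|_1+\|\phi\|_2$, for $N\ge5$. This is a bound on the lattice sum of a radial covariance. It uses the fact that an integer $m$ has $O(m^{N/2-1})$ representations as a sum of $N$ squares, which is false for $2\le N\le4$. Proposition 3.1 below allows arbitrary weights, separates the diagonal term, and reaches $N=4$ without loss and $N=3$ with a subpolynomial loss. Its main new ingredient is a convexity inequality for divisors (Lemma 6.2).

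Section 2 fixes the notation. Section 3 treats grids for $N\ge3$, Section 4 gives the counterexamples, and Section 5 gives a design for all $N\ge2$. The proofs are in Section 6.

## 2 Notations and assumptions

**The field.** We write $|\cdot|$ for the Euclidean norm. The field $(Z_{\mathbf x},\mathbf x\in\mathbb R^N)$ is measurable and $\mathbb R^d$-valued, and the $Z_{\mathbf x}$ have a common bounded density $f$. Our dependence assumption is that of [1, Theorem 4.1].

- (CL) For $\mathbf x\ne\mathbf y$, the function $f_{(Z_{\mathbf x},Z_{\mathbf y})}-f\otimes f=g_{|\mathbf x-\mathbf y|}$ exists and depends only on $|\mathbf x-\mathbf y|$, and
$$I:=\int_{\mathbb R^N}\|g_{|\mathbf x|}\|_\infty\,d\mathbf x<+\infty .$$

**The estimators.** The kernel $K$ is bounded and integrable, with $\int K=1$, and $K_h=h^{-d}K(\cdot/h)$. For a finite nonempty set $\mathcal X\subset\mathbb R^N$ and for $T>0$, put
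$$f_{\mathcal X}(z)=\frac1{\#\mathcal X}\sum_{\mathbf x\in\mathcal X}K_h(z-Z_{\mathbf x}),\qquad f_T(z)=\frac1{T^N}\int_{[0,T]^N}K_h(z-Z_{\mathbf x})\,d\mathbf x .$$
For the grid $\mathcal X=\{\delta,\dots,n\delta\}^N$ we write $f_n^*$ and set $T=n\delta$. All these estimators have the same bias, on which we sometimes assume the following.

- (B$_r$) The bias is $O(h^r)$, uniformly in $z$.

This holds for the Hölder densities and kernels of [1], by inequality (6.7) there. Biau's sampling scheme is
$$\delta_n=T_n^{-d/(2r)},\qquad h_n\asymp T_n^{-N/(2r)},\tag{2.1}$$
so that $\delta_n=n^{-d/(2r+d)}$ and $h_n^d\asymp\delta_n^N$.

**Covariances.** Under (CL), the field $V_{\mathbf x}=K_h(z-Z_{\mathbf x})$ has a radial positive definite covariance $C_h$, with
$$\|C_h\|_1\le\|K\|_1^2\,I,\qquad C_h(\mathbf 0)\le h^{-d}\|f\|_\infty\|K\|_2^2.\tag{2.2}$$
This covariance is continuous. Indeed,
$$2\big(C_h(\mathbf 0)-C_h(\mathbf a)\big)=\mathbf E\int_{[0,1]^N}(V_{\mathbf x+\mathbf a}-V_{\mathbf x})^2\,d\mathbf x,$$
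which tends to $0$ with $\mathbf a$, by continuity of translations in $L^2$ and dominated convergence.

## 3 Grids in dimension three and higher

**Theorem 3.1 (VARIANCE ON A GRID)** *Assume (CL). If $N\ge4$, then for all $n,\delta,h,z$,*
$$\operatorname{Var}f_n^*(z)\le c_N\left(\frac{\|K\|_1^2\,I}{T^N}+\frac{\|f\|_\infty\|K\|_2^2}{n^Nh^d}\right).$$
*If $N=3$, then for every $\varepsilon>0$ the same bound holds with $c_N$ replaced by $c_\varepsilon$ and the second term multiplied by $n^\varepsilon$.*

Adding the squared bias gives the following.

**Corollary 3.1** *Assume (CL) and (B$_r$). If $N\ge4$, the scheme (2.1) gives*
$$\sup_z\mathbf E\big(f_n^*(z)-f(z)\big)^2=O(T_n^{-N}).$$
*If $N=3$, the same holds with $h_n\asymp T_n^{-3/(2r)}$ and $\delta_n=T_n^{-d/(2r)-\varepsilon}$, for any $\varepsilon>0$.*

For $N\ge4$, the exact constant also needs no regularity in $u$.

**Theorem 3.2 (EXACT VARIANCE)** *Let $N\ge4$ and assume (CL). Suppose that $f$ is continuous at $z$ and that, for almost every $u$, $g_u$ is continuous at $(z,z)$. If $h\to0$, $\delta\to0$ and $T\to+\infty$, then*
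$$\operatorname{Var}f_n^*(z)=\frac{f(z)\|K\|_2^2+o(1)}{n^Nh^d}+\frac1{T^N}\left(\int_{\mathbb R^N}g_{|\mathbf x|}(z,z)\,d\mathbf x+o(1)\right).$$

In particular, if $f(z)>0$ and the bias has exact order $h^r$, the parametric rate forces $\delta^N=O(h^d)$ and $h^{2r}=O(T^{-N})$. The step in (2.1) then has the largest possible order.

Both theorems follow from a deterministic inequality.

**Proposition 3.1** *Let $C$ be continuous, integrable, radial and positive definite on $\mathbb R^N$, and put $A=\|C\|_1$, $B=C(\mathbf 0)$. For a finitely supported family $(c_{\mathbf k})_{\mathbf k\in\mathbb Z^N}$ with $\sum|c_{\mathbf k}|^2=1$, let*
$$\mathcal Q=\sum_{\mathbf k\ne\mathbf l}c_{\mathbf k}\overline{c_{\mathbf l}}\,C(\mathbf k-\mathbf l).$$

(1) *If $N\ge4$, then $|\mathcal Q|\le c_NA^{1/3}(A+B)^{2/3}$.*

(2) *If $N=3$ and the family is supported in $\{1,\dots,n\}^3$, then $|\mathcal Q|\le c_\varepsilon(A+n^\varepsilon B)$ for every $\varepsilon>0$.*

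**Remark 1.** We do not know whether $\varepsilon=0$ is allowed when $N=3$.

## 4 Failure in the plane and on the line

**Theorem 4.1 (LOSS OF THE RATE)** *Fix $K$ and $z$. In each case below, the conclusion holds for some strictly stationary isotropic field with standard Gaussian marginal that satisfies (CL) and has $g_u$ continuous for almost every $u$.*

(1) *Let $N=2$, use the scheme (2.1), and let $\varepsilon_n>0$ tend to $0$. Then*
$$\limsup_{n\to+\infty}\frac{T_n^2\operatorname{Var}f_n^*(z)}{\varepsilon_n\log n}=+\infty .$$
*The field can be taken to have a finite range of dependence.*

(2) *Let $N=1$, let $(\mathcal X_n)$ be any sequence of deterministic designs, and let $h_n\to0$. Then $\limsup_n\operatorname{Var}f_{\mathcal X_n}(z)=+\infty$.*

**Remark 2.** If $\|g_u\|_\infty$ has a nonincreasing majorant that is integrable against $u^{N-1}du$, comparing a sum with an integral gives the parametric rate in every dimension. The counterexamples therefore have covariances with many narrow peaks. They concern the kernel estimator, and we do not claim that $\log n$ is the largest possible loss in the plane.

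## 5 Sampling off the grid

For $N=2$ and $N=3$, moving the points removes the difficulty.

**Theorem 5.1 (UNIVERSAL DESIGN)** *Let $N\ge2$. For every $M\ge1$ there is a set $\mathcal X_M\subset[0,1]^N$ of $M$ points such that, for every field satisfying (CL) and all $K,T,h,z$,*
$$\mathbf E\big(f_{T\mathcal X_M}(z)-f_T(z)\big)^2\le c_N\frac{\|f\|_\infty\|K\|_2^2}{Mh^d}.$$

Since $\operatorname{Var}f_T(z)\le\|C_h\|_1/T^N$, Theorems 5.1 and 4.1(2) give a complete criterion.

**Corollary 5.1** *Let $T_n,h_n$ be as in (2.1), and let $K$ be a kernel for which the standard Gaussian density satisfies (B$_r$). There are deterministic designs of $n^N$ points in $[0,T_n]^N$ on which the kernel estimator has the rate $T_n^{-N}$ for every field satisfying (CL) and (B$_r$) if and only if $N\ge2$.*

## 6 Proofs

We write $e(t)=e^{2\pi it}$ and $\widehat F(\xi)=\int F(x)e(-x\cdot\xi)\,dx$, and $X\ll Y$ means $X=O(Y)$. On the line, $\|F\|_{\mathbb A}=\|\widehat F\|_1$. This norm is submultiplicative, dominates the supremum norm, and is unchanged when $F(v)$ is multiplied by $e(tv)$. For functions supported in a fixed compact set, it is bounded by a multiple of the $C^1$ norm.

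### Proof of Proposition 3.1

**Step 1: reductions.** Multiplying $C$ by $e^{-\sigma|\mathbf x|^2}$ and convolving with a narrow Gaussian density preserves the hypotheses and increases neither $A$ nor $B$. By a pointwise limit, we may assume that $C$ is a Schwartz function. Note that $B=\|\widehat C\|_1$.

In case (2) we also multiply $C$ by $\zeta(\mathbf x/n)$, where $\zeta$ is smooth, radial, compactly supported and equal to $1$ for $|\mathbf x|\le2$. This leaves $\mathcal Q$ unchanged, and increases $\|C\|_1$ and $\|\widehat C\|_1$ by bounded factors at most. Positive definiteness may be lost, but we shall use it only for $N=4$.

After normalization, $C$ is a real radial Schwartz function with
$$A=\|C\|_1,\qquad B=\|\widehat C\|_1,\qquad A+B\le1 .$$
In case (2), the function $|\mathbf x|^2C(\mathbf x)$ and its Fourier transform have $L^1$ norms $O(n^2)$. By Parseval's identity, $|\mathcal Q|\le\sup_{\boldsymbol\theta}|E|$, where
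$$E=\sum_{\mathbf k\ne\mathbf 0}C(\mathbf k)e(\mathbf k\cdot\boldsymbol\theta).$$
It suffices to prove, uniformly in $\boldsymbol\theta$, that $E\ll A^{1/3}$ in case (1) and $E\ll1+n^\varepsilon B$ in case (2).

**Step 2: an integral over the half-plane.** Put $\kappa=N/2\ge3/2$. For $\tau=s+iy$ with $y>0$, write $\tau^*=-1/\tau$ and $y^*=y/|\tau|^2$. Let $\alpha$ and $\beta$ be the images of $C\,d\mathbf x$ and $\widehat C\,d\mathbf x$ under $\mathbf x\mapsto|\mathbf x|^2/2$, and set
$$\Phi(\tau)=\int e(t\tau)\,d\alpha(t),\qquad\Psi(\tau)=\int e(t\tau)\,d\beta(t).$$
The Fourier transform of a Gaussian gives
$$\Phi(\tau)=(\tau/i)^{-\kappa}\Psi(\tau^*),\tag{6.1}$$
and the same with $\Phi,\Psi$ exchanged. By differentiation,
$$y|\Phi'(\tau)|\le|\tau|^{-\kappa}y^*|\Psi'(\tau^*)|+\kappa\frac y{|\tau|}|\Phi(\tau)|.\tag{6.2}$$

Define $m_\alpha(y)=\int\min(ty,1/(ty))\,d|\alpha|(t)$, and $m_\beta$ likewise. Then
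$$y|\Phi'(\tau)|\ll m_\alpha(y)\le A,\qquad\int_0^\infty m_\alpha(y)\frac{dy}y=2A,\qquad m_\alpha(\lambda y)\le\max(\lambda,\lambda^{-1})\,m_\alpha(y),$$
and similarly for $\Psi,\beta,B$. With (6.1) and (6.2), this gives
$$|\Phi(\tau)|+y|\Phi'(\tau)|\ll\min(A,|s|^{-\kappa}).\tag{6.3}$$

At $t=|\mathbf k|^2/2>0$, the density of $\alpha$ is a constant times $t^{\kappa-1}C(\mathbf k)$. The function $\Phi'$ is integrable on horizontal lines, so Fourier inversion gives
$$\int_{\mathbb R}\Phi'(\tau)\,\overline{e(t\tau)}\,ds=c\,t^\kappa e^{-4\pi ty}C(\mathbf k),$$
where $c\neq0$ depends only on $N$. Integration against $y^{\kappa-1}dy$ leaves a fixed multiple of $C(\mathbf k)$. Since $\sum|C(\mathbf k)|<\infty$, we may sum over $\mathbf k$ to get
$$E\ll\iint|\Phi'(\tau)|\,|\Theta(\tau)-1|\,y^{\kappa-1}ds\,dy,\qquad\Theta(\tau)=\sum_{\mathbf k\in\mathbb Z^N}e\big(\tau|\mathbf k|^2/2-\mathbf k\cdot\boldsymbol\theta\big).\tag{6.4}$$

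We recall the classical bound for $\Theta$. Let
$$\mathcal H(\tau)=\max_{(a,q)\in\mathbb Z^2\setminus\{0\}}\frac y{|q\tau-a|^2}.$$
Then $\mathcal H(\tau^*)=\mathcal H(\tau)$. The shortest nonzero vector of the unimodular lattice $y^{-1/2}(\mathbb Z\tau+\mathbb Z)$ has length $\mathcal H^{-1/2}$, so $\mathcal H\ge\sqrt3/2$.

Expand the squared modulus of a one-dimensional factor $\vartheta$ of $\Theta$ as a sum over $k,l$. Fix $q=k-l$ and apply Poisson's formula in $(k+l)/2$. This gives
$$|\vartheta|^2\le(2y)^{-1/2}\sum_{a,q}e^{-\pi|q\tau-a|^2/(2y)}\ll(\mathcal H/y)^{1/2},$$
where the last sum is estimated along lines parallel to the shortest vector. Hence $\Theta\ll(\mathcal H/y)^{\kappa/2}$, uniformly in $\boldsymbol\theta$.

Where $y>1/2$, we have $\Theta-1\ll e^{-\pi y}$. By (6.3), this region contributes $O(A^{1-1/\kappa})$ to (6.4). Where $y\le1/2<y^*$, we have $\mathcal H\le4y^*$, so $\Theta-1\ll|\tau|^{-\kappa}$. This region contributes $\ll\int m_\alpha(y)\,dy/y\ll A$. Therefore, with
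$$\Omega=\{y\le1/2,\ y^*\le1/2\},\qquad\mathcal J(\Phi,D)=\iint_Dy|\Phi'|\,(y\mathcal H)^{\kappa/2}\,\frac{ds\,dy}{y^2},$$
we have
$$E\ll A^{1/3}+\mathcal J(\Phi,\Omega).\tag{6.5}$$

**Step 3: sums over fractions.** On $\Omega$ we have $y\le|s|$ and $y/|\tau|\le\sqrt y$. Pairs with $aq=0$ give at most $1/2$ in the definition of $\mathcal H$. The maximum is thus attained with $q\ge1$, $a\ne0$ and $|q\tau-a|^2\le2y/\sqrt3$. This forces $q\le2/\sqrt y$ and $|s|>1/(5q)$.

With $u=s-a/q$, we have $(y\mathcal H)^{\kappa/2}=q^{-\kappa}y^\kappa|u+iy|^{-\kappa}$. Since $\int y^{\kappa-1}|u+iy|^{-\kappa}du$ is a finite constant, every $F\ge0$ satisfies
$$\int F(s)\mathbf 1_\Omega\,(y\mathcal H)^{\kappa/2}\frac{ds}y\ll\sup_u\sum_{q\le2/\sqrt y}q^{-\kappa}\sum_{a:\,|a/q+u|>1/(5q)}F(a/q+u).\tag{6.6}$$
In particular, for $0<\eta\le1$,
$$\int\min(\eta,|s|^{-\kappa})\mathbf 1_\Omega\,(y\mathcal H)^{\kappa/2}\frac{ds}y\ll\eta^{1/3}y^{-1/4}.\tag{6.7}$$
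The set $\Omega$ and the measure $ds\,dy/y^2$ are invariant under $\tau\mapsto\tau^*$. So (6.2), (6.3) and (6.7) give
$$\mathcal J(\Phi,D)\le\mathcal J(\Psi,D^*)+O(A^{1/3}),\qquad D\subset\Omega.\tag{6.8}$$

Put $d\beta_y(t)=2\pi ty\,e^{-2\pi ty}d\beta(t)$ and
$$F_y(s)=y\Psi'(s+iy)=i\int e(ts)\,d\beta_y(t).$$
The function $|F_y|$ is even. By (6.6),
$$\mathcal J(\Psi,\Omega)\ll\sum_{Q,\lambda}J_{Q,\lambda},\qquad J_{Q,\lambda}=\int_0^{\min(1/2,\,4/Q^2,\,2\lambda)}S_{Q,\lambda}(y)\frac{dy}y,\tag{6.9}$$
where $Q\ge1$ and $\lambda>1/(20Q)$ range over powers of two, and
$$S_{Q,\lambda}(y)=Q^{-\kappa}\sup_u\sum_{Q\le q<2Q}\ \sum_{a:\,\lambda\le|a/q+u|<2\lambda}|F_y(a/q+u)|.$$
This double sum has $O(Q^2\lambda)$ terms.

**Lemma 6.1** *Let $\varphi$ be smooth, nonnegative and compactly supported in $(0,\infty)$. For $y\le2\lambda$,*
$$\|\varphi(v)F_y(\lambda/v)\|_{\mathbb A}\ll_\varphi\lambda^{-\kappa}\big(m_\alpha(y/\lambda^2)+Ay/\lambda\big),\tag{6.10}$$
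$$\int\varphi(\lambda/|s|)\,|F_y(s)|^2ds\ll_\varphi AB\,\lambda^{1/2-\kappa}y^{1/2}.\tag{6.11}$$
*For $y>2\lambda$, the left side of (6.10) is $O_\varphi(m_\beta(y))$.*

*Proof.* Put $\eta=y/\lambda\le2$ and $\tau=\lambda(1+i\eta v)/v$. By (6.1),
$$F_y(\lambda/v)=(\tau/i)^{-\kappa}\int\Big(\frac{2\pi ity}{\tau^2}-\frac{\kappa y}\tau\Big)e(-t/\tau)\,d\alpha(t).$$
With $w=ty/\lambda^2$,
$$e(-t/\tau)=e(-tv/\lambda)\exp\Big(-\frac{2\pi wv^2}{1+i\eta v}\Big).$$
Multiply the integrand by $\varphi(v)(\tau/i)^{-\kappa}$ and remove the factor $e(-tv/\lambda)$. The result has $C^1$ norm $\ll\lambda^{-\kappa}(w+\eta)(1+w)e^{-cw}$, for some $c>0$. This proves (6.10).

For (6.11), substitute $s=\lambda/v$. On the support of $\varphi$, write one factor $F_y(\lambda/v)$ as a Fourier integral in $v$, of total mass $O(A\lambda^{-\kappa})$ by (6.10). Expand the conjugate factor by means of $\beta_y$. Van der Corput's second derivative estimate [12, Chapter VIII] gives, uniformly in $\xi$,
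$$\int\varphi(v)v^{-2}e(\xi v-t\lambda/v)\,dv\ll(t\lambda)^{-1/2}.$$
Since $\int t^{-1/2}d|\beta_y|\ll By^{1/2}$, we obtain (6.11).

Finally, if $y>2\lambda$, the $C^1$ norm of $\varphi(v)F_y(\lambda/v)$ is $\ll\int(1+t\lambda)\,d|\beta_y|\ll m_\beta(y)$. ■

**Step 4: the case $N\ge5$.** From $F_y\ll m_\beta(y)$ and (6.10),
$$J_{Q,\lambda}\ll Q^{2-\kappa}\lambda\min(1,A\lambda^{-\kappa}),\qquad\sum_\lambda J_{Q,\lambda}\ll Q^{2-\kappa}A^{1-1/\kappa}.\tag{6.12}$$
For $\kappa>2$ the sum over $Q$ converges. Then (6.5), (6.8) and (6.9) give $E\ll A^{1/3}$.

**Step 5: the case $N=4$.** We now need decay in $Q$. Fix a smooth $\varphi_0\ge0$, supported in $[1/2,2]$, with $\sum_{\lambda\in2^{\mathbb Z}}\varphi_0(\lambda/s)=1$ for $s>0$.

**Lemma 6.2** *Let $P(s)=\int e(ts)\,d\mu(t)$ be nonnegative, where $\mu$ is a positive measure of mass at most $1$ with a finite first moment. Suppose that*
$$\|\varphi_0(v)P(\lambda/v)\|_{\mathbb A}\le L(\lambda+\lambda^{-1})^8\qquad\text{for all }\lambda>0 .$$
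*Then, for $Q,R\ge1$,*
$$Q^{-2}\sum_{q\le Q}\ \sup_u\sum_{a:\,|a/q+u|\le R}P(a/q+u)\ll_L\int_{\mathbb R}P+R^{3/2}Q^{-1/200}.$$

*Proof.* Let $\chi(t)=(1-4R|t|)_+$. Then $0\le\widehat\chi(s)\ll\min(1/R,R/s^2)$, $\widehat\chi\,'\ll1$, and $\widehat\chi\gg1/R$ on $[-R,R]$. For integers $k$ and $q\ge1$, put
$$p(k)=\int\chi(t-k)\,d\mu(t),\qquad b(q)=\sum_{k\ne0,\ q\mid k}p(k).$$
We have $\sum p(k)\le1$ and $Rp(0)\ll\int P$. Poisson's formula gives
$$\frac1q\sum_a(\widehat\chi P)(a/q+u)=\sum_{q\mid k}p(k)e(ku)\le p(0)+b(q),\tag{6.13}$$
with equality at $u=0$. For real $Q\ge1$, define
$$G(Q)^2=\sum_{k\ne0}p(k)\left(\frac{\#\{q\le Q:\ q\mid k\}}Q\right)^2.$$
By Cauchy–Schwarz, $Q^{-1}\sum_{q\le Q}b(q)\le G(Q)$. So it is enough to prove that $G(Q)\ll R^{1/2}Q^{-1/200}$.

*(a) A Fourier representation of $b$.* Let $W\ge2$ and $X\ge1$. Insert the partition of unity in (6.13) at $u=0$, noting that $P$ is even. The terms with $|a/q|\le2/W$ or $|a/q|\ge W/2$ total $O(1/q+R/W)$. Hence
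$$p(0)+b(q)=\sum_{1/W\le\lambda\le W}\ \sum_{a\ge1}\frac2a\,\Gamma_\lambda\Big(\frac{\lambda q}a\Big)+O\Big(\frac1q+\frac RW\Big),$$
where $\Gamma_\lambda(v)=(\lambda/v)\varphi_0(v)(\widehat\chi P)(\lambda/v)$. The hypothesis gives $\|\Gamma_\lambda\|_{\mathbb A}\ll W^{10}$. For $q\le X^2$, only $a\le2WX^2$ occur. So there is a complex measure $\nu$, of total variation $O(W^{11}\log(WX))$, such that
$$b(q)=\int e(q\xi)\,d\nu(\xi)+O\Big(\frac1q+\frac RW\Big),\qquad q\le X^2.\tag{6.14}$$

*(b) Comparison of two families of products.* Let $(U,V)$ be either $(X,X)$ or $(X^{1/2},X^{3/2})$, and put
$$\Lambda_{U,V}(\xi)=\frac1{UV}\sum_{j\le U,\ l\le V}e(\xi jl).$$
By Dirichlet's theorem, $\xi=a/q+\eta$ with $(a,q)=1$, $q\le X^{7/4}$ and $|\eta|\le1/(qX^{7/4})$.

If $q>X^{1/4}$, we use the standard estimate [13, Lemma 2.2], valid for $|\eta|\le q^{-2}$:
$$\sum_{j\le U}\min\Big(V,\frac1{\operatorname{dist}(j\xi,\mathbb Z)}\Big)\ll UV\Big(\frac1q+\frac1V+\frac q{UV}\Big)\log(2qU).$$
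It gives $\Lambda_{U,V}(\xi)\ll X^{-1/4}\log(2X)$.

If $q\le X^{1/4}$, we split $j,l$ into classes modulo $q$ and compare the sums with integrals:
$$\Lambda_{U,V}(\xi)=\frac1q\int_0^1\!\!\int_0^1e(\eta X^2vw)\,dv\,dw+O\Big(\frac{q(1+|\eta|X^2)}{X^{1/2}}\Big).$$
The error is $O(X^{-1/4})$, and the main term is the same for both choices of $(U,V)$.

The two functions $\Lambda_{U,V}$ therefore differ by $O(X^{-1/4}\log(2X))$, uniformly in $\xi$. Set
$$D(U,V)=\frac1{UV}\sum_{j\le U,\ l\le V}b(jl).$$
Taking $W=2X^{1/50}$ in (6.14), we get
$$D(X,X)=D(X^{1/2},X^{3/2})+O(RX^{-1/50}).\tag{6.15}$$

*(c) Convexity.* If $jl\mid k$, then $j\mid k$ and $l\mid k$. Hence $D(U,V)\le G(U)G(V)$ by Cauchy–Schwarz. On the other hand,
$$G(Q)^2=Q^{-2}\sum_{q,q'\le Q}b\big(\operatorname{lcm}(q,q')\big).$$
Write $q=wj$ and $q'=wl$, with $w=\gcd(q,q')$, and use $b(wjl)\le b(jl)$. This gives $G(Q)^2\le\sum_{w\le Q}w^{-2}D(Q/w,Q/w)$. By (6.15),
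$$G(Q)^2\le\sum_{w\le Q}w^{-2}\,G\big((Q/w)^{1/2}\big)\,G\big((Q/w)^{3/2}\big)+O(RQ^{-1/50}).\tag{6.16}$$

Let $\mathcal B(Q)=Q^{-1/100}(1+\log Q)^9$ and $G_*=\sup_{Q\ge1}G(Q)/\mathcal B(Q)$. An integer $k\neq0$ has at most $2\sqrt{|k|}$ positive divisors, and $\sum|k|p(k)<\infty$. Thus $QG(Q)$ is bounded, and $G_*<\infty$.

For $Q$ above an absolute constant $Q_0$,
$$(1+\tfrac12\log Q)(1+\tfrac32\log Q)\le\tfrac45(1+\log Q)^2.$$
Since $(4/5)^9\sum_{w\ge1} w^{-2+1/50}<1/2$, inequality (6.16) yields
$$G(Q)^2\le\big(\tfrac12G_*^2+O(R)\big)\mathcal B(Q)^2.$$
This also holds for $Q\le Q_0$, because $G\le1$. Hence $G_*^2\ll R$, which proves the lemma. ■

Return to $N=4$, where $\beta\ge0$. For $y\le1/2$, put $m(y)=m_\alpha(y)+m_\beta(y)+y$ and
$$P=\frac{|F_y|^2}{(2\pi m(y))^2}.$$
This is the transform of a positive measure of mass at most $1$ with a finite first moment. By Lemma 6.1 and the scaling bound for $m_\alpha$, it satisfies the hypothesis of Lemma 6.2 with an absolute constant $L$. Using (6.11) for $|s|\ge y^{1/5}$ and $F_y\ll1$ elsewhere, we also have $\|F_y\|_2^2\ll y^{1/5}$.

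By (6.12), the terms with $\lambda>R/2$ contribute $O(1/R)$ to $\sum_\lambda J_{Q,\lambda}$. For the others, Cauchy–Schwarz and Lemma 6.2 give
$$S_{Q,\lambda}(y)\ll\lambda^{1/2}\big(y^{1/10}+R^{3/4}Q^{-1/400}m(y)\big).$$
Integrate in $y$, sum over $\lambda$, and take $R=Q^{1/1000}$. Then
$$\sum_\lambda J_{Q,\lambda}\ll R^{-1}+R^{1/2}Q^{-1/5}+R^{5/4}Q^{-1/400}\ll Q^{-1/1000}.$$
Together with (6.12), this gives
$$\mathcal J(\Psi,\Omega)\ll\sum_Q\min(A^{1/2},Q^{-1/1000})\ll A^{1/3}.$$
By (6.5) and (6.8), part (1) is proved.

**Step 6: the case $N=3$.** Applying (6.1) to $|\mathbf x|^2C(\mathbf x)$ gives $\Phi'\ll n^2\min(1,|s|^{-3/2})$. By (6.7), the part of $\Omega$ where $y\le n^{-4}$ or $|s|\ge n^4$ contributes $O(1)$ to $\mathcal J(\Phi,\Omega)$. On the rest, both $y$ and $y^*$ are at least $n^{-12}/2$.

Let $0<\varepsilon<1/2$ and
$$D_\rho=\Omega\cap\{|s|\le\rho,\ y\ge n^{-12}/2\}.$$
Splitting at $|\tau|=n^{-2\varepsilon}$ and using (6.8), we find
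$$E\ll1+\mathcal J(\Phi,D_{n^{-2\varepsilon}})+\mathcal J(\Psi,D_{n^{2\varepsilon}}).\tag{6.17}$$

Take $Q,\lambda,y$ in the range of (6.9). Let $\Gamma(s)=\varphi(\lambda/|s|)|F_y(s)|^2$, with $\varphi$ as in Lemma 6.1 and equal to $1$ on $[1/2,1]$. Poisson's formula and the divisor bound give, for $0<\eta<1$,
$$\sum_{Q\le q<2Q}\sum_a\Gamma(a/q+u)\ll_\eta Q^2\,\widehat\Gamma(0)+Q\sum_{k\ne0}|k|^\eta|\widehat\Gamma(k)|.$$
By (6.11), $\widehat\Gamma(0)\ll AB\,y^{1/2}/\lambda\ll AB/(\lambda Q)$. Moreover,
$$\widehat\Gamma(k)\ll\iint\frac{\lambda\,d|\beta_y|(t)\,d|\beta_y|(t')}{(1+\lambda|k-t+t'|)^3}.$$
Since $1/\lambda\ll1/y$ and $\int t^\eta d|\beta_y|\ll By^{-\eta}$, the sum over $k$ is $O(B^2(1+\lambda)y^{-\eta})$. Cauchy–Schwarz now gives
$$S_{Q,\lambda}(y)\ll\sqrt{AB}+B\sqrt{\lambda(1+\lambda)}\;y^{-\eta/2}.$$

On $D_\rho$, with $\rho\le n$, only $O(\log^2(2n))$ pairs $(Q,\lambda)$ occur, all with $\lambda\le\rho$, and $\int dy/y\ll\log(2n)$. Taking $\eta$ small, we obtain
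$$\mathcal J(\Psi,D_\rho)\ll_\varepsilon n^\varepsilon\big(\sqrt{AB}+B\sqrt{\rho(1+\rho)}\big).$$
No positivity was used, so the same holds for $\Phi$ with $A$ and $B$ exchanged. By (6.17),
$$E\ll1+n^{3\varepsilon}\sqrt B\ll1+n^{6\varepsilon}B.$$
Since $\varepsilon$ is arbitrary, this proves part (2). ■

### Proof of Theorem 3.1

Apply Proposition 3.1 to $C(\mathbf x)=C_h(\delta\mathbf x)$, with $c_{\mathbf k}=n^{-N/2}$ on $\{1,\dots,n\}^N$. Then
$$n^N\operatorname{Var}f_n^*(z)=B+\mathcal Q,\qquad A=\delta^{-N}\|C_h\|_1,\qquad B=C_h(\mathbf 0).$$
The result follows from (2.2). ■

### Proof of Theorem 3.2

With $w(\mathbf x)=\prod_i(1-|x_i|)_+$, we have
$$T^N\operatorname{Var}f_n^*(z)=\delta^NC_h(\mathbf 0)+\mathcal L(C_h),\qquad\mathcal L(C)=\delta^N\sum_{\mathbf k\ne\mathbf 0}w(\delta\mathbf k/T)\,C(\delta\mathbf k).$$
By dominated convergence, $h^dC_h(\mathbf 0)\to f(z)\|K\|_2^2$, and $C_h$ converges in $L^1$ to $C_0(\mathbf x):=g_{|\mathbf x|}(z,z)$.

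Let $\phi_\sigma$ be the centered Gaussian density with covariance $\sigma^2\mathrm{Id}$. For fixed $\sigma$, the quantity $\mathcal L(\phi_\sigma(\cdot-\mathbf x))$ is uniformly bounded and tends to $1$ for each $\mathbf x$. Hence $\mathcal L(C_h*\phi_\sigma)\to\int C_0$.

The remainder $\widetilde C=C_h-C_h*\phi_\sigma$ is radial and positive definite, with $\widetilde C(\mathbf 0)\le C_h(\mathbf 0)$. Proposition 3.1(1), applied to $\delta^N\widetilde C(\delta\,\cdot)$, gives
$$\mathcal L(\widetilde C)\ll\|\widetilde C\|_1^{1/3}\,(1+\delta^Nh^{-d}),$$
with a constant independent of $\sigma$. Finally, $\|\widetilde C\|_1\to\|C_0-C_0*\phi_\sigma\|_1$, which tends to $0$ with $\sigma$. ■

### Proof of Theorem 4.1

We use a variant of Matheron's dead leaves model (see [3]). Below, $|S|$ is the Lebesgue measure of $S$, and $dO$ is the Haar probability on the orthogonal group.

**Lemma 6.3** *Let $\eta_j\in(0,1)$ tend to $0$, and let $S_j\subset\mathbb R^N$ $(j\ge1)$ be bounded Borel sets with $0<|S_j|\ll\eta_j^d$. Put*
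$$\gamma_j(\mathbf x)=|S_j|^{-1}\int|S_j\cap(S_j+O\mathbf x)|\,dO .$$
*There is a field with the general properties listed in Theorem 4.1 such that, for large $j$, bandwidth $h=\eta_j$ and every design $\mathcal X$,*
$$\operatorname{Var}f_{\mathcal X}(z)\gg\frac{2^{-j}}{\eta_j^d\,(\#\mathcal X)^2}\sum_{\mathbf x,\mathbf x'\in\mathcal X}\gamma_j(\mathbf x-\mathbf x').\tag{6.18}$$
*Its range of dependence is at most $\sup_j\operatorname{diam}S_j$.*

*Proof.* Let leaves $\mathbf y+OS_j$ arrive at times $t>0$, according to a Poisson process of intensity $2^{-j}|S_j|^{-1}dt\,d\mathbf y\,dO$. Each leaf of type $j$ carries its own independent copy of the field
$$\sqrt{1-\eta_j^2}\;Y+\eta_j\,U(\mathbf x/\ell_j),\qquad\ell_j^N=\eta_j^d .$$
Here $Y$ is standard Gaussian in $\mathbb R^d$. The field $U$ is independent of $Y$, and its coordinates are independent continuous centered Gaussian fields with covariance $\varrho(\mathbf x)=\exp(-|\mathbf x|^{1/d})$.

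Leaves covering a given point arrive at rate $1$. Let $Z_{\mathbf x}$ be the value at $\mathbf x$ on the first such leaf, or $0$ if there is no first leaf. This field is measurable, stationary and isotropic, with standard Gaussian marginal $f$ and the stated range.

The points $\mathbf 0$ and $\mathbf x$ share a first leaf of type $j$ with probability
$$p_j(\mathbf x)=\frac{2^{-j}\gamma_j(\mathbf x)}{2-\sum_i2^{-i}\gamma_i(\mathbf x)}\in\big[2^{-j-1}\gamma_j(\mathbf x),\ 2^{-j}\gamma_j(\mathbf x)\big].$$
Given this event, $(Z_{\mathbf 0},Z_{\mathbf x})$ is a Gaussian pair with coordinatewise correlation $1-\eta_j^2(1-\varrho(\mathbf x/\ell_j))$. For $\mathbf x\neq\mathbf 0$, its density is continuous and
$$\ll\eta_j^{-d}\max\big(1,(\ell_j/|\mathbf x|)^{1/2}\big).$$
Given that the first leaves differ, the two values are independent. Therefore
$$I\ll\sum_j2^{-j}\eta_j^{-d}\Big(\int\gamma_j+\ell_j^N\Big)<+\infty,$$
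because $\gamma_j\le1$ and $\int\gamma_j=|S_j|$. For almost every $u$, the same bound shows that $g_u$ is a uniformly convergent sum of continuous functions.

By the Hermite expansion, the covariance of $K_h(z-\cdot)$ evaluated at the two members of such a Gaussian pair is nonnegative and nondecreasing in the correlation on $[0,1]$. At correlation $1-h^2$ it equals
$$\operatorname{Var}\Big[(K*f)_h\big(z-\sqrt{1-h^2}\,Y\big)\Big]\sim h^{-d}f(z)\|K*f\|_2^2\qquad(h\to0).$$
Thus $C_{\eta_j}(\mathbf x)\gg\eta_j^{-d}p_j(\mathbf x)$ for large $j$, and (6.18) follows. ■

*Proof of (1).* Choose large integers $n_j\to\infty$ with $\varepsilon_{n_j}\le4^{-j}$. For $n=n_j$, put $\eta_j=h_n$ and $R=\lfloor1/\delta_n\rfloor$, so that $2<R\le n/2$ and $\log R\asymp\log n$. Take
$$S_j=\delta_n\Big(\{-2R,\dots,2R\}^2+\{\mathbf x:|\mathbf x|\le1/R\}\Big).$$
Then $|S_j|\asymp\delta_n^2\asymp\eta_j^d$ and $\operatorname{diam}S_j=O(1)$.

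Let $\mathbf k,\mathbf l\in\mathbb Z^2$ satisfy $0<|\mathbf k|=|\mathbf l|\le R$. The event $|O\mathbf k-\mathbf l|\le1/R$ has probability $\gg R^{-2}$, and on it $|S_j\cap(S_j+\delta_nO\mathbf k)|\gg|S_j|$. These events are disjoint for distinct $\mathbf l$. Hence
$$\gamma_j(\delta_n\mathbf k)\gg R^{-2}\,r_2(|\mathbf k|^2),$$
where $r_2(m)$ counts the representations of $m$ as a sum of two squares.

Each such $\delta_n\mathbf k$ is the difference of at least $n^2/4$ pairs of grid points. We also have the classical formula $\sum_{m\le x}r_2(m)^2\sim4x\log x$ (see [4]). So (6.18) gives
$$T_n^2\operatorname{Var}f_n^*(z)\gg2^{-j}R^{-2}\sum_{1\le m\le R^2}r_2(m)^2\gg2^{-j}\log n\ge2^j\varepsilon_n\log n .$$

*Proof of (2).* Choose $n_j\to\infty$ so that $\eta_j=h_{n_j}$ satisfies $\eta_j^d\le4^{-j}$. Put $\Delta=1+\operatorname{diam}\mathcal X_{n_j}$ and $a=\eta_j^d/(3\Delta)$. By Dirichlet's simultaneous approximation theorem, there is an integer $q\ge1$ with $\operatorname{dist}(qx,\mathbb Z)\le a/4$ for all $x\in\mathcal X_{n_j}$. Take
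$$S_j=q^{-1}\big(\{1,\dots,\lceil2q\Delta\rceil\}+[0,a]\big),$$
so that $|S_j|\le\eta_j^d$. For design points $x,x'$, the number $q(x-x')$ lies within $a/2$ of an integer of modulus at most $q\Delta$. Hence $\gamma_j(x-x')\ge1/4$, and (6.18) gives $\operatorname{Var}f_{\mathcal X_{n_j}}(z)\gg2^j$. ■

### Proof of Theorem 5.1

Let $\omega$ be the Fourier transform of the uniform probability on the unit sphere. For $N\ge2$,
$$|\omega(\mathbf x)|+|\nabla\omega(\mathbf x)|\ll(1+|\mathbf x|)^{-1/2}$$
(see [12, Chapter VIII]). By Bochner's theorem and radial symmetry, $C_h(T\mathbf x)=\int_{[0,\infty)}\omega(\rho\mathbf x)\,d\nu(\rho)$, where $\nu$ is a positive measure of mass $C_h(\mathbf 0)$.

Draw $\mathbf X_1,\dots,\mathbf X_M$ independently and uniformly in $[0,1]^N$. Let $k_\rho(\mathbf x,\mathbf y)$ be the kernel $\omega(\rho(\mathbf x-\mathbf y))$, centered in each variable under the uniform law. Put
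$$U(\rho)=\frac1M\sum_{i\ne j}k_\rho(\mathbf X_i,\mathbf X_j).$$
Since $|k_\rho|\le4$, each realization $\mathcal X$ of the points satisfies
$$\mathbf E\big(f_{T\mathcal X}(z)-f_T(z)\big)^2=\int\frac1{M^2}\sum_{i,j}k_\rho(\mathbf X_i,\mathbf X_j)\,d\nu(\rho)\le\frac{C_h(\mathbf 0)}M\Big(4+\sup_\rho|U(\rho)|\Big),$$
where the expectation is over the field.

Now average over the points. In the expansion of $\mathbf EU(\rho)^4$, a term vanishes if some index occurs exactly once. The remaining terms involve at most four distinct indices, so there are $O(M^4)$ of them. The same applies to $U'$. By the inequalities of Hölder and Jensen,
$$\mathbf E\big(U(\rho)^4+U'(\rho)^4\big)\ll\mathbf E\big(1+\rho|\mathbf X-\mathbf X'|\big)^{-2}\ll\min(1,\rho^{-3/2}),$$
where $\mathbf X,\mathbf X'$ are independent and uniform. The last step uses $\mathbf E|\mathbf X-\mathbf X'|^{-3/2}<\infty$, which holds for $N\ge2$. As $U(0)=0$,
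$$\mathbf E\sup_\rho U(\rho)^4\le\int_0^\infty\mathbf E\big(3U(\rho)^4+U'(\rho)^4\big)\,d\rho\ll1 .$$
Some realization with distinct points therefore has $\sup_\rho|U(\rho)|$ bounded by a constant depending only on $N$. This choice involves neither the field nor $K,T,h,z$, and (2.2) completes the proof. ■
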